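# Exact Inference Under the Mallows Model: A Dichotomy for Hereditary Classes of Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which observations about a customer's preferences have an efficiently computable probability under the Mallows model. A single purchase does, whereas a general partial order is #P-hard. We locate the boundary for every class of partial orders that is closed under relabeling and deleting products, with the central ranking part of the input. There are exactly four obstructions: rankings of a subset, disjoint comparisons, purchases from a shrinking shelf, and overlapping tiers. If a class omits a member of each of these families, then likelihoods and conditional choice probabilities can be computed exactly in polynomial time, with an exponent depending on the class. Otherwise both problems are #P-hard. In that case, computing the likelihood to a requested number of digits is also #P-hard for each fixed rational concentration parameter $\theta>0$.

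## 1 Introduction

A retailer rarely sees a customer's full preference list. It sees purchases, ratings and comparisons, which together form a partial order on the products. Using a ranking model with such data takes two computations: (a) the probability of the observed order, to fit the model or assign the customer to a segment, and (b) the probability of her next choice given that order, to evaluate an assortment.

Under the Mallows model [16], both are sums over exponentially many rankings. Lu and Boutilier [15] showed that the first is #P-hard in general. Désir, Goyal, Jagabathula and Segev [4, 5] found that it is nevertheless easy for one purchase from an arbitrary offer set, which made Mallows usable as a choice model. Partitioned preferences are easy too, for a quite different reason [13]. This paper determines where such tractability ends.

**Our results.** We classify all *hereditary* classes of observations, meaning those closed under relabeling and deleting products (Theorem 2.1). Four families of orders account for all of the hardness.

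On the positive side, one algorithm handles every class that omits a member of each family. This covers any fixed number of purchases by one customer, top-$k$ lists, partitioned preferences, and orders of bounded width. The algorithm rests on a structural result (Lemma 3.3): every consistent ranking passes regularly through a polynomial-size collection of prefixes, and the stretches in between contain no long chain. The exponent comes from Ramsey's theorem, so we make no claim of practical speed.

On the negative side, we prove that each of the four families is #P-hard. Three of the reductions pad an instance with extra products and then extrapolate to amounts of padding that no real instance has, such as a block of length $-1$. All of the hardness results concern exact or high-precision computation.

**Literature review.** Fligner and Verducci [9] and Lebanon and Mao [13] treat top-$k$ lists and partitioned preferences. Feng and Tang [8] obtain simple ranked-choice probabilities by changing the distance function. General hardness follows from that of counting linear extensions, proved by Brightwell and Winkler [2] and sharpened by Dittmer and Pak [6]. That argument does not apply to orders whose extensions are easy to count, such as disjoint comparisons.

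The closest work is that of Kenig et al. [11] on repeated insertion models, which include Mallows. They give an algorithm governed by *cover width*, a parameter that depends on the central ranking, and they also examine orders whose extensions are easy to count. Related papers give a dichotomy for fixed database queries [12] and solvers for small label patterns [18]. We know of no earlier classification of hereditary classes under the Mallows model.

We borrow several tools. The triangular sequences of Section 3 are the semi-ladders of [7], up to complementation. Our blocks of negative length play the role of the blocks of length $-1$ modulo a prime in [2, 6]. The logistic factors in Lemma 5.1 were suggested by the Mallows product measure [3].

## 2 Model and problem statement

**Notation.** Let $\mathscr U$ be a universe of $n$ products, and let $[m]=\{1,\dots,m\}$. A ranking lists the products from most to least preferred. An *order* $P$ is a strict partial order $\succ$ on all of $\mathscr U$, so unobserved products are isolated elements of $P$. If $x\succ y$, then $x$ is a *predecessor* of $y$.

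An *extension* of $P$ is a ranking in which every product follows its predecessors. A *prefix* is the set of products in an initial segment of an extension. We say that $P$ *contains* $P'$ if deleting products from $P$ leaves a copy of $P'$.

**Mallows model.** The parameters are a central ranking $\omega$ and a concentration $\theta>0$. Put $q=e^{-\theta}$. An *inversion* of $\sigma$ is a pair on which $\sigma$ and $\omega$ disagree, and $d(\sigma,\omega)$ is the number of inversions. The ranking $\sigma$ has weight $q^{d(\sigma,\omega)}$, and the weights of all rankings sum to

$$\psi(n)=\prod_{i=1}^n\frac{1-q^i}{1-q}.$$

Let $Z(P)\in\mathbb Z[q]$ be the total weight of the extensions of $P$. For $X\subseteq\mathscr U$, let $Z(X)$ be this polynomial with $P$ and $\omega$ restricted to $X$. For disjoint $X,Y$, let $d(X,Y)$ count the inversions between $X$ and $Y$ when all of $X$ is placed before all of $Y$.

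**Problem statement.** Fix a hereditary class $\mathscr C$. The input is $P\in\mathscr C$, any $\omega$, and a rational $q\in(0,1)$. We want the likelihood $\mathbb P(P)=Z(P)/\psi(n)$. Given also $a\in S\subseteq\mathscr U$, we want the probability $\mathbb P(a\mid S,P)$ that $a$ comes first in $S$, conditional on the ranking being an extension of $P$.

The four obstructions are as follows.

- **Subset ranking** $\mathsf R_k$: a chain of $k$ products, together with $k$ isolated products.
- **Disjoint comparisons** $\mathsf M_k$: products $a_i,b_i$ for $i\in[k]$, whose only relations are $a_i\succ b_i$.
- **Shrinking shelf** $\mathsf H_k$: the same products, whose only relations are $a_i\succ b_j$ for $i\le j$. Here $a_i$ was bought from $\{a_i,b_i,\dots,b_k\}$.
- **Overlapping tiers** $\mathsf T_k$: $k$ tiers of $k$ products each, where tier $i$ is preferred to tier $j$ exactly when $j\ge i+2$. This describes ratings in which a one-point difference is disregarded.

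An order is *$k$-free* if it contains none of these four. We take $k\ge2$ throughout.

**Theorem 2.1 (Dichotomy)** *Let $\mathscr C$ be a hereditary class of orders.*

*(a) If for some $k$ all orders in $\mathscr C$ are $k$-free, then $Z(P)$ is computable in time $n^{O_k(1)}$. Both $\mathbb P(P)$ and $\mathbb P(a\mid S,P)$ are computable in polynomial time, and the conditional distribution can be sampled exactly in expected polynomial time.*

*(b) Otherwise, computing either probability is #P-hard under polynomial-time Turing reductions.*

*(c) In case (b), for each fixed rational $\theta>0$, it is #P-hard to compute $\mathbb P(P)$ within $2^{-N}$, given $P\in\mathscr C$, $\omega$, and $N$ in unary.*

No family can be dropped from the list, because each avoids the other three:

- $\mathsf R_k$ avoids $\mathsf M_2,\mathsf H_2,\mathsf T_3$.
- $\mathsf M_k$ avoids $\mathsf R_3,\mathsf H_2,\mathsf T_5$.
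- $\mathsf H_k$ avoids $\mathsf R_3,\mathsf M_2,\mathsf T_5$.
- $\mathsf T_k$ avoids $\mathsf R_3,\mathsf M_2,\mathsf H_3$.

## 3 Tractable classes: a dynamic programming approach

We first handle orders without long chains, and then use them as building blocks.

For $U\subseteq\mathscr U$, let $\Gamma(U)$ be the set of products whose predecessors all lie in $U$. The products *available* after a prefix $I$ are those in $\Gamma(I)\setminus I$, and they form an antichain. In an extension, a product is *released* by the last of its predecessors.

Call a sequence $(a_1,b_1),\dots,(a_r,b_r)$ *triangular* if $a_i\succ b_i$ for all $i$ and $a_j\not\succ b_i$ for $i<j$. The releasing products of an extension, each paired with a product that it releases, form such a sequence.

**Lemma 3.1** *There is $t=t(k,h)$ such that the products of any triangular sequence of length $t$ contain $\mathsf M_k$, $\mathsf H_k$, or a chain of $h$ products.*

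**Proof.** The $a_i$ are distinct, and so are the $b_i$. Color each pair $i<j$ by the first case that applies: (1) $a_i,a_j$ are comparable; (2) $b_i,b_j$ are comparable; (3) $a_i\succ b_j$; (4) none of these. For large $t$, Ramsey's theorem gives a monochromatic set of $\max(k,h)$ indices.

Colors 1 and 2 give a chain. In colors 3 and 4 we cannot have $b_i\succeq a_j$, since that would imply $a_i\succ a_j$. These two colors therefore give $\mathsf H_k$ and $\mathsf M_k$, respectively. ∎

**Theorem 3.2 (Bounded height)** *If $P$ contains no $\mathsf M_k$, no $\mathsf H_k$ and no chain of $h$ products, then $Z(P)$ is computable in time $n^{O(t^2)}$, where $t=t(k,h)$.*

**Proof.** We partition the extensions into polynomially many groups and sum each group by dynamic programming.

*Part 1: few sets $\Gamma(U)$ occur.* Let $U'\subseteq U$ be the union of the predecessor sets of the members of $\Gamma(U)$. Then $\Gamma(U')=\Gamma(U)$. Choose a minimal collection $b_1,\dots,b_s\in\Gamma(U)$ whose predecessor sets have union $U'$. Each $b_i$ has a predecessor $a_i$ shared with no other $b_j$. These pairs are triangular, so $s<t$. We can thus list all sets $\Gamma(U)$, and there are at most $(n+1)^t$ of them.

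*Part 2: the groups.* Record the releasing products $a_1,\dots,a_r$ of an extension, where $r<t$. Also record the values that $\Gamma$ takes on its prefixes,

$$\Gamma(\emptyset)=\Gamma_0\subsetneq\Gamma_1\subsetneq\dots\subsetneq\Gamma_r=\mathscr U.$$

The $a_i$ are distinct, and $a_i\succ y$ for all $y\in\Gamma_i\setminus\Gamma_{i-1}$. Enumerate the $n^{O(t^2)}$ candidate records with these properties. A ranking is an extension with a given record if and only if:

- $a_1,\dots,a_r$ appear in this order;
- each $y\in\Gamma_i\setminus\Gamma_{i-1}$ comes after $a_i$, and its other predecessors come before $a_i$.

*Part 3: summing a group.* Treat the $a_i$ as markers. They cut a ranking into $2r+1$ ordered cells, namely the markers themselves and the gaps around them. The conditions above only specify a set of permitted cells for each product. The rankings with a given assignment $f$ of products to cells have total weight

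$$q^{|\{(x,y)\,:\,x\text{ before }y\text{ in }\omega,\ f(x)>f(y)\}|}\prod_c\psi(|f^{-1}(c)|).$$

As in [4], process the products in the order $\omega$. Keep the cell sizes as the state. Placing a product in cell $c$ multiplies the weight by $q$ to the number of products already in later cells. Multiply by the $\psi$ factors at the end. There are $n^{O(t)}$ states. ∎

Long chains are handled by the next lemma, which uses all four obstructions.

**Lemma 3.3 (Narrow prefixes)** *For each $k$ there are $K$ and $h$ with the following property. Let $I\subset J$ be prefixes of an extension $\sigma$ of a $k$-free order. If $J\setminus I$ contains a chain of $h$ products, then some prefix of $\sigma$ strictly between $I$ and $J$ has at most $K$ available products.*

**Proof.** Put $t=t(k,2k)$, $m=kt+1$, $h=m+2$ and $K=ms$, where $s$ is large in terms of $m$ and $k$. Suppose the conclusion fails. We will find a copy of $\mathsf T_k$.

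*Part 1: a sequence of antichains.* The last $h-1$ members of the chain are released by distinct products of $J\setminus I$. Hence there are $m$ successive releasing products $a_1,\dots,a_m$ in $J\setminus I$, none of which is its first product. Let $a_i$ release $b_i$, and let $I_i$ be the prefix just before $a_i$.

More than $K$ products are available after each $I_i$. We can therefore choose disjoint sets

$$X_i\subseteq\Gamma(I_i)\setminus(I_i\cup\{a_i\}),\qquad |X_i|=s.$$

No release occurs between $a_i$ and $a_{i+1}$. So all of $X_i\cup X_{i+1}$ is available just after $a_i$, and this set is an antichain. For $i<j$, no product of $X_j$ is preferred to one of $X_i$, because all predecessors of $X_i$ lie in $I_i$.

Apply the bipartite Ramsey theorem to each pair of sets in turn. For large $s$, we can shrink every $X_i$ to size $k$ so that, for $i<j$, either all of $X_i$ is preferred to all of $X_j$ or no pair between them is comparable. In the second case, call $i$ and $j$ *adjacent*. Consecutive indices are adjacent.

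*Part 2: adjacent indices differ by at most $t$.* Suppose $i,j$ are adjacent and $j-i>t$. By Lemma 3.1, the products $a_l,b_l$ with $i<l<j$ contain a chain $c_1\succ\dots\succ c_{2k}$. Each of its members lies in $\Gamma(I_j)\setminus I_i$. Hence none is preferred to a product of $X_i$, and no product of $X_j$ is preferred to any of them.

If no $x\in X_i$ satisfies $x\succeq c_k$, then $X_i$ and $c_1,\dots,c_k$ form $\mathsf R_k$. Otherwise fix such an $x$. For $l>k$ and $y\in X_j$, the relation $c_l\succeq y$ would give $x\succ y$, contrary to adjacency. So $X_j$ and $c_{k+1},\dots,c_{2k}$ form $\mathsf R_k$. Both cases are impossible.

*Part 3: the tiers.* A shortest path from $1$ to $m$ in the adjacency graph is induced, and by Part 2 it has at least $k$ edges. Its first $k$ vertices give antichains $Y_1,\dots,Y_k$. Consecutive ones are incomparable, and any other two are completely comparable.

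Reverse the numbering if necessary so that $Y_1\succ Y_k$; for $k=2$ there is nothing to check. If $Y_i\succ Y_j$ and $j\ge i+3$, then $Y_i\succ Y_{j-1}$, since otherwise $Y_{j-1}\succ Y_i\succ Y_j$. Similarly $Y_{i+1}\succ Y_j$. By induction, $Y_i\succ Y_j$ whenever $j\ge i+2$. This is $\mathsf T_k$, a contradiction. ∎

Call a prefix *narrow* if it is empty or has at most $K$ available products. The complement of a prefix consists of its available products and everything they are preferred to. So there are $n^{O(K)}$ narrow prefixes, and they can be listed. Call a pair $I\subsetneq J$ of narrow prefixes *short* if $J\setminus I$ has no chain of $h$ products.

---
**Algorithm 1** Computing $Z(P)$ for a $k$-free order

1. For each short pair, use Theorem 3.2 to compute
$$W(I,J)=q^{d(J\setminus I,\ \mathscr U\setminus J)}\,Z(J\setminus I).$$
2. For the short pairs, in increasing order of $|J\setminus I|$, let
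$$E(I,J)=W(I,J)-\sum_{I\subsetneq L\subsetneq J,\ L\text{ narrow}}E(I,L)\,W(L,J).$$
3. Let $A(\emptyset)=1$, and for every other narrow $J$ let $A(J)=\sum_{I:\,(I,J)\text{ short}}A(I)\,E(I,J)$.
4. Return $A(\mathscr U)$.
---

**Proof of Theorem 2.1(a).** Charge each inversion to the product ranked earlier. Weights then multiply over consecutive segments of a ranking, and $W(I,J)$ is the total weight of the segments leading from $I$ to $J$.

Split such a segment at its first intermediate narrow prefix. This shows that $E(I,J)$ is the weight of the segments with no intermediate narrow prefix. All pairs used in step 2 are short, because $(I,J)$ is. By Lemma 3.3, successive narrow prefixes of any extension form a short pair. Step 3 therefore counts each extension exactly once. All of these polynomials have degree below $n^2$ and coefficients at most $n!$, so the time is $n^{O_k(1)}$.

An extension chooses $a$ from $S$ exactly when each of its prefixes contains $a$ or misses $S$. To count these extensions, keep only the narrow prefixes with this property. When $a\in J\setminus I$, also require in $W(I,J)$ that $a$ precede the rest of $S\cap(J\setminus I)$. Theorem 3.2 accommodates this: make $a$ a marker, enumerate its place among the other markers, and bar $S$ from earlier cells. Dividing the result by $Z(P)$ gives $\mathbb P(a\mid S,P)$.

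Finally, if $x$ has no predecessor, then

$$\mathbb P(x\mid\mathscr U,P)=q^{d(\{x\},\,\mathscr U\setminus\{x\})}\,\frac{Z(\mathscr U\setminus\{x\})}{Z(\mathscr U)}.\tag{1}$$

Drawing the first product by (1) and recursing gives an exact sample. ∎

## 4 Hard classes: subset rankings, shelves and disjoint comparisons

Each family is increasing under containment. So a hereditary class not covered by part (a) includes one entire family, along with every order contained in its members. It suffices to prove hardness of $Z(P)$ for each family. Indeed, multiplying (1) along any extension recovers $Z(P)$ from conditional choice probabilities.

We use two forms of interpolation. First, a Laurent polynomial in $q$ of polynomial degree can be recovered from its values at polynomially many rationals.

Second, fix a rational $q\in(0,1)$, and let $u(g)$ be a polynomial of degree at most $D$ in $g$, $q^g$ and $q^{-g}$. Then $u$ satisfies the linear recurrence with characteristic polynomial $\prod_{|c|\le D}(z-q^c)^{D+1}$. Its constant term is nonzero, so the recurrence can be run backward. If we can evaluate $u(g)$ at integers $g\ge g_0$, with $D$ and $g_0$ polynomially bounded, we can thus compute $u(0)$ in polynomial time. We call this *extrapolation*.

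**Lemma 4.1** *Given positive integers $n_{ab}$ in unary, for $a,b\in[m-1]$, it is #P-hard to compute*

$$B(q)=\sum_{\pi}q^{\,\mathrm{inv}(\pi)-2\sum_i\sum_{a<i,\ b<\pi(i)}n_{ab}},$$

*where $\pi$ ranges over the permutations of $[m]$.*

**Proof.** Given an $m\times m$ zero-one matrix $A$, put

$$n_{ab}=g-m^2(A_{a+1,b+1}-A_{a+1,b}-A_{a,b+1}+A_{ab}).$$

These numbers are positive for $g>2m^2$. Extrapolate to $g=0$. The inner sums telescope, and the exponent becomes $\mathrm{inv}(\pi)+2m^2\sum_iA_{i\pi(i)}$ plus a known constant. Remove that constant. Since $\mathrm{inv}(\pi)<m^2$, the coefficients of degree at least $2m^3$ sum to the permanent of $A$, which is #P-hard to compute [20]. ∎

We realize $B(q)$ by a *skeleton*. Take *movable* products $x_1,\dots,x_m$, in this order in $\omega$. For each $a,b$, put $n_{ab}$ *fillers* of type $(a,b)$ between $x_a$ and $x_{a+1}$ in $\omega$. The skeleton is a fixed list of the fillers and $m$ holes, with type $(a,b)$ lying between holes $b$ and $b+1$.

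If $x_i$ occupies hole $j$, its number of inversions with fillers is

$$\sum_{a<i,\ b}n_{ab}+\sum_{a,\ b<j}n_{ab}-2\sum_{a<i,\ b<j}n_{ab}.$$

Hence the ways of putting one movable product in each hole have total weight $B(q)$, up to a known power of $q$.

**Theorem 4.2 (Subset rankings)** *Computing $Z(P)$ is #P-hard for orders contained in some $\mathsf R_k$.*

**Proof.** The fillers cut the skeleton into cells, $m$ of which are holes. Put a run of $g_c$ new products in each cell $c$, with $g_c=g-2$ for holes and $g_c=g-1$ otherwise. The fillers and runs form one chain, and the movable products are isolated. Append the runs to $\omega$ in chain order.

Inversions within the chain are fixed, and we divide them out. Fix an assignment of the movable products to cells, with $k_c$ of them in cell $c$ and $l_c$ in later cells. The arrangements within cell $c$, and the inversions of its run with later movable products, contribute

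$$q^{g_cl_c}\,\frac{\psi(g_c+k_c)}{\psi(g_c)}=q^{g_cl_c}\prod_{i=1}^{k_c}\frac{1-q^{g_c+i}}{1-q}.$$

All remaining inversions are independent of $g$, so we can extrapolate to $g=0$. There the displayed factor vanishes if a hole has $k_c\ge2$ or another cell has $k_c\ge1$. Only assignments with one movable product in each hole survive. The displayed factors are nonzero and the same for all of them, so we obtain $B(q)$. ∎

**Theorem 4.3 (Shrinking shelves)** *Computing $Z(P)$ is #P-hard for orders contained in some $\mathsf H_k$.*

**Proof.** Put a *guard* product in each hole of the skeleton, and one more product at its end. Place these new products at the start of $\omega$. Call the resulting list $a_1,\dots,a_\ell$. Let $e_0=0$, and let $e_j-e_{j-1}$ be $2$ if $a_j$ is a guard and $1$ otherwise. The *core* consists of the $a_j$ and the movable products, and it has $\nu=e_\ell$ members.

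Add blocks $B_1,\dots,B_\ell$ of new products. The only relations are $a_i\succ B_j$ for $i\le j$. The predecessor sets are nested, so this order is contained in a large $\mathsf H_k$. Append the blocks to $\omega$ in the order $B_\ell,\dots,B_1$. For $g\ge2$, choose their sizes so that

$$G_j:=|B_j|+\dots+|B_\ell|=(\ell+1-j)g-\nu+e_{j-1}\quad(j\in[\ell]),\qquad G_{\ell+1}=0.$$

For a ranking $\sigma$ of the core, let $\mu_j$ be the position of the last of $a_1,\dots,a_j$, with $\mu_0=0$. Insert the block products in the order $\omega$. A product of $B_j$ may go anywhere after core position $\mu_j$, and all previously inserted block products lie there as well. So $B_j$ contributes $\psi(\nu-\mu_j+G_j)/\psi(\nu-\mu_j+G_{j+1})$. Regrouping these factors and dividing by $\psi(\nu+G_1)$ gives

$$\mathbb P(P)=\sum_\sigma\frac{q^{d(\sigma,\omega)}}{\psi(\nu-\mu_\ell)}\prod_{j=1}^{\ell}\ \prod_{\mu_{j-1}\le p<\mu_j}\frac{1-q}{1-q^{(\ell+1-j)g+e_{j-1}-p}}.\tag{2}$$

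Multiply by the product of the inner denominators over all $j\in[\ell]$ and $0\le p<\nu$, and extrapolate to $g=0$. Exactly $\ell$ of these denominators vanish there, namely those with $p=e_{j-1}$. A term survives exactly when it cancels all of them, that is, when $\mu_{j-1}\le e_{j-1}<\mu_j$ for every $j$. Equivalently, each $a_j$ has its position in $(e_{j-1},e_j]$.

Thus the skeleton is in order, and each guard shares a window of two positions with one movable product. If the guard comes first, the window contributes one nonsingular factor to (2), equal to $1$. If the guard comes second, that factor is $(1-q)/(1-q^{-1})=-q$, and there is one more inversion. Each window therefore contributes $1-q^2\neq0$, whichever movable product it holds. We obtain a known nonzero multiple of $B(q)$. ∎

**Theorem 4.4 (Disjoint comparisons)** *Computing $Z(P)$ is #P-hard for orders contained in some $\mathsf M_k$.*

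**Proof.** Let $\omega_1,\omega_2$ be rankings of $[m]$. It is #P-hard to count the rankings that respect every pair on which $\omega_1$ and $\omega_2$ agree. This is the problem of counting extensions of a two-dimensional order [6, Theorem 1.3].

Let $P_g$ consist of $\mathsf M_m$ and $g$ isolated products. Let $\omega$ list the $b_i$ in the order $\omega_1$, then the isolated products, then the $a_i$ in the order $\omega_2$. For an extension $\sigma$ of $\mathsf M_m$, let $c_s\ge0$ be the number of $a$'s minus the number of $b$'s in its first $s$ positions. An isolated product inserted after position $s$ has $m+c_s$ inversions with $\sigma$. Therefore

$$\sum_{g\ge0}\frac{Z(P_g)}{\psi(g)\,q^{mg}}\,z^g=\sum_\sigma q^{d(\sigma,\omega)}\prod_{s=0}^{2m}\frac1{1-zq^{c_s}}.$$

No value occurs more than $m+1$ times among the $c_s$. Multiplying by $\prod_{c=0}^m(1-zq^c)^{m+1}$ thus gives a polynomial in $z$ of degree at most $(m+1)^2$. We compute it from the initial terms of the series.

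At $z=1$, only those $\sigma$ with $m+1$ zeros among the $c_s$ survive. These are the lists $a_{\pi_1}b_{\pi_1}\cdots a_{\pi_m}b_{\pi_m}$. Up to a known nonzero factor, we obtain

$$\sum_\pi q^{d(\pi,\omega_1)+d(\pi,\omega_2)}.$$

Its coefficient of $q^{d(\omega_1,\omega_2)}$ is the required count. ∎

## 5 Hard classes: overlapping tiers

In this family the order cannot distinguish products of the same tier, so fillers cannot be pinned as they were above. We use an explicit formula instead, whose proof is in Appendix A.

Let $L,E$ be disjoint sets of products, and let $i_y$ be the position of $y$ in $\omega$. Write $F_a(u)=uq^a/(1+uq^a)$. For $x\in L$, set $i'_y=i_y+\mathbb 1[x\text{ precedes }y\text{ in }\omega]$ and

$$\phi_x=(F_{i_x}-F_{i_x+1})\prod_{y\in L\setminus\{x\}}F_{i'_y}\prod_{y\in E}(1-F_{i'_y}).$$

The subscripts are distinct, and $\phi_x$ vanishes at $0$ and $\infty$. Partial fractions therefore give $\phi_x=\sum_a\rho_{x,a}F_a$ with $\sum_a\rho_{x,a}=0$. Define $\Phi(\emptyset,E)=1$ and, for $L\neq\emptyset$,

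$$\Phi(L,E)=-\sum_{x\in L}\sum_a a\,\rho_{x,a}=\sum_{x\in L}\frac1\theta\int_0^\infty\phi_x(u)\,\frac{du}u.\tag{3}$$

The second equality follows from $\int_0^\infty(F_a-F_b)\,du/u=\theta(b-a)$. It holds for any distinct subscripts, whether or not they come from a central ranking.

**Lemma 5.1** *The Mallows probability that all of $L$ precedes all of $E$ is $\Phi(L,E)$.*

**Theorem 5.2 (Overlapping tiers)** *Computing $Z(P)$ is #P-hard for orders contained in some $\mathsf T_k$.*

**Proof.** We first extract a sum over binary variables with adjustable weights, and then use it to count colorings.

*Part 1: buckets.* Take tiers $D_0,O_1,D_1,\dots,O_m,D_m$, in this order. Each $D_j$ has $N\ge1$ *padding* products. The $O_j$ contain $\nu$ *active* products in total, which we name $1,\dots,\nu$ in the order $\omega$. Put $O_0=O_{m+1}=\emptyset$.

Cut an extension into buckets $0,\dots,m$. Bucket $j$ starts at the first product that belongs to $D_j$ or a later tier. It contains all of $D_j$. Each $x\in O_j$ lies in bucket $j-1+\xi_x$ for some $\xi_x\in\{0,1\}$. Thus bucket $j$ consists of $D_j$ and the two sets

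$$L_j=\{x\in O_j:\xi_x=1\},\qquad E_j=\{x\in O_{j+1}:\xi_x=0\}.$$

Within the bucket, $L_j$ precedes $E_j$, and the first product is not in $L_j$. Conversely, any $\xi$ and any bucket orderings with these two properties give an extension with exactly these buckets.

Let $n_j$ be the size of bucket $j$, and let $h_j(y)$ count the products of $D_j$ before $y$ in $\omega$. By Lemma 5.1, the valid orderings of bucket $j$ have total weight

$$K_j=\psi(n_j)\,\Phi(L_j,E_j)-\psi(n_j-1)\sum_{x\in L_j}q^{i_x-1}\,\Phi(L_j\setminus\{x\},E_j).\tag{4}$$

Here each $\Phi(L,E)$ uses the positions $i_y=h_j(y)+|\{z\in L\cup E:z\le y\}|$. The exponent $i_x$ is the position for $L_j\cup E_j$.

Let $Q(\xi)$ count the active pairs $x<y$ with $x$ in a later bucket than $y$. Up to a known power of $q$, the ratio $Z(P)/\psi(N)^{m+1}$ equals

$$Y=\sum_\xi q^{Q(\xi)}\prod_{j=1}^m\prod_{x\in O_j}q^{(1-\xi_x)h_j(x)+\xi_x(N-h_{j-1}(x))}\ \prod_{j=0}^m\frac{K_j}{\psi(N)}.\tag{5}$$

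*Part 2: extrapolation.* Let integers $f_x$ be given in unary. Take $G\ge4(\nu+1+\max_x|f_x|)$ and $N_0=(2\nu+1)G$. Set $N=(\nu+1)g+N_0$ and, for $x\in O_j$,

$$h_j(x)=xg+xG,\qquad h_{j-1}(x)=xg+N_0-xG-f_x.$$

For $g\ge N_0+2$, each $h_j$ is increasing on $O_j\cup O_{j+1}$ and takes values in $[0,N]$. Some central ranking then realizes these numbers, so we can evaluate $Y$.

To see how $Y$ depends on $g$, expand the first factor of $\phi_x$. This gives two products, each with one factor per member of $L\cup E$. At the pole of $F_a$ we have $F_b=1/(1-q^{a-b})$ and $1-F_b=1/(1-q^{b-a})$. So every term of $\rho_{x,a}$ is a signed product of such fractions, arising from distinct pairs of active products. All denominators in (5) that depend on $g$ are therefore cleared by

$$\Delta=\prod_{j=0}^m\ \prod_{\substack{x<y\\ x,y\in O_j\cup O_{j+1}}}\ \prod_{|s|\le\nu}\left(1-q^{h_j(y)-h_j(x)+s}\right).$$

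The ratios of $\psi$'s that occur are polynomials in $q^g$, and the subscripts $a$ in (3) are linear in $g$. Hence $\Delta Y$ is a polynomial in $g,q^g,q^{-g}$ of polynomial degree. Since $\Delta\ne0$ at $g=0$, extrapolation gives the value of the expression (5) at $g=0$.

*Part 3: the value at $g=0$.* Now the subscripts of different products in a bucket differ by at least $G/2$. Moreover, those of $L_j$ are all smaller than those of $E_j$. Restrict $q$ to $[1/4,1/2]$, and use the integral in (3).

Under the substitution $v=uq^{i_x}$, the measure $(F_{i_x}-F_{i_x+1})\,du/(\theta u)$ becomes the probability measure

$$\frac{(1-q)\,dv}{\theta(1+v)(1+qv)}.$$

Both $v^{1/2}$ and $v^{-1/2}$ have bounded mean under it. We also have

$$F_b\le v^{1/2}q^{(b-i_x)/2},\qquad 1-F_b\le v^{-1/2}q^{(i_x-b)/2}.$$

So the term of (3) for the $x\in L$ with the largest $i_x$ is $1-O(\nu q^{G/4})$, and every other term is $O(q^{G/4})$. In (4) we have $i_x-1\ge G$. It follows that

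$$K_j/\psi(N)=(1-q)^{-|L_j|-|E_j|}\left(1+O(\nu q^{G/4})\right).$$

The exponent attached to $x$ in (5) is now $xG+f_x\xi_x$. Hence $(1-q)^\nu q^{-G\nu(\nu+1)/2}\,Y$ approximates

$$V(q)=\sum_{\xi\in\{0,1\}^\nu}q^{Q(\xi)+\sum_xf_x\xi_x}$$

with relative error $O(m\nu2^{-G/4})$ for large $G$. The number $V(q)$ has polynomially many bits and a known denominator, and it does not depend on $G$. A polynomially large $G$ thus gives $V(q)$ exactly by rounding. Interpolation then gives the Laurent polynomial $V$.

*Part 4: evaluation at a cube root of unity.* Split the active products into four classes. Add $M^i$ to $f_x$ for each $x$ in class $i$, with $M$ polynomially large. Each exponent of $V$ then reveals its original value and the number of ones of $\xi$ in each class. We can therefore include extra weights $w_x^{\xi_x}$, with one value of $w_x$ per class, and substitute $q=\zeta=e^{2\pi i/3}$.

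A pair $x<y$ in the same tier contributes $\xi_x(1-\xi_y)$ to $Q$. A pair $x\in O_j$, $y\in O_{j+1}$ with $y<x$ contributes $1-\xi_x(1-\xi_y)$. All other pairs contribute constants. Put $k_j=\sum_{x\in O_j}\xi_x$, and note that $-\binom k2\equiv k^2-k\pmod3$. Choosing the $f_x$ to cancel the linear terms, we can compute

$$\sum_\xi\zeta^{Q'(\xi)}\prod_xw_x^{\xi_x},\qquad Q'(\xi)=\sum_jk_j^2+\sum_j\sum_{\substack{x\in O_j,\ y\in O_{j+1}\\ y<x}}\xi_x\xi_y.\tag{6}$$

Call two consecutive active products of one tier a *node*. Its value $v\in\{0,1,2\}$ is the sum of their variables. We can give these three values the weights $(1,\gamma,\gamma)$ for each of three choices of $\gamma$:

- $\gamma=1$, by using the extra weights $-\zeta$ and $-\zeta^2$;
- $\gamma=-1/2$, by using $-1$ and $1/2$;
- $\gamma=0$, by omitting the node.

*Part 5: counting colorings.* Let $m=2c-1$, and arrange the active products in rounds. Each round $t\in[T]$ has one node for every odd $j$, followed by one for every even $j$. A final round has one node with $\gamma=1$ for every odd $j$. Write $v_{j,t}$ for the node values, and put $s_{j,t}=v_{j,1}+\dots+v_{j,t}$ for odd $j$.

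A node of an even tier contributes $v_{j,t}(s_{j+1,t}+k_{j-1}-s_{j-1,t})$ to the second sum in $Q'$. Hence, with $k_{m+1}=0$,

$$Q'\equiv\sum_{j\text{ even}}\sum_{t=1}^Tv_{j,t}(s_{j+1,t}-s_{j-1,t})+\sum_{j\text{ odd}}(k_j-k_{j+1})^2\pmod3.$$

Summing over the final round removes the last sum and gives the factor $(1+2\zeta)^c\neq0$. Take $\gamma=1$ for the odd nodes of round 1, and view the $s_{j,t}\bmod3$ as colors on a grid with $c$ columns and $T$ rows. What remains is the standard Fourier form of the three-state Potts model [1]:

- Each odd node in rounds $2,\dots,T$ is a vertical edge. It has weight $1$ for equal colors and $\gamma$ for different colors.
- Summing over an even node gives a horizontal edge. It has weight $1+2\gamma$ for equal colors and $1-\gamma$ for different colors.

So any edge can be left free or made to force equality, and a horizontal edge can be made to force inequality. Up to a known nonzero factor, (6) counts the colorings that satisfy these constraints.

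Every planar graph can be drawn in polynomial time on a polynomial-size grid, with vertices as disjoint vertical segments and edges as non-overlapping horizontal segments that meet only their two end vertices [19]. Force equality along all segments, except for one inequality on each edge segment. Leave all other grid edges free. The count is then the number of proper 3-colorings of the graph, times $3$ for each unused grid point. Counting proper 3-colorings of planar graphs is #P-hard [21]. ∎

Theorems 4.2, 4.3, 4.4 and 5.2 prove Theorem 2.1(b). Part (c) is proved in Appendix B.

**Extensions and future work.** The algorithm extends to an explicitly given mixture of Mallows models by running it on each component. For $k$-free histories with $k$ fixed, it therefore gives a returning customer's posterior segment probabilities and the exact expected revenue of any assortment offered to her. We have not determined the best exponent in Theorem 2.1(a), or which hard classes admit multiplicative approximations. Our hardness results take $q$ as input or fix a rational $\theta$. They do not cover a fixed rational $q$.

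## A Proof of Lemma 5.1

Fix $x\in L$. We compute the probability that $x$ follows the rest of $L$ and precedes $E$.

Let $T$ be the set of products ranked before $x$. Suppose it has $p$ members, $r$ of which follow $x$ in $\omega$. The number of inversions between $T$ and the products ranked after $x$ is $\sum_{y\in T}i_y-r-\binom{p+1}2$. The number involving $x$ is $r+(i_x-1)-(p-r)$. Hence the probability of this particular $T$ is

$$\kappa_p\,q^{i_x}\prod_{y\in T}q^{i'_y},\qquad \kappa_p=\frac{\psi(p)\,\psi(n-1-p)}{\psi(n)}\,q^{-1-p-\binom{p+1}2}.$$

As $y$ ranges over the products other than $x$, the number $i'_y$ ranges over $[n+1]\setminus\{i_x,i_x+1\}$. Also,

$$F_a-F_{a+1}=\frac{(1-q)\,uq^a}{(1+uq^a)(1+uq^{a+1})}.$$

Sum over all $T$ that contain $L\setminus\{x\}$ and miss $E$. The required probability is then $\Lambda(\phi_x)$, where

$$\Lambda(\phi)=\sum_{p=0}^{n-1}\frac{\kappa_p}{1-q}\,[u^{p+1}]\left(\phi(u)\prod_{a=1}^{n+1}(1+uq^a)\right)$$

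and $[u^{p+1}]$ extracts a coefficient. The functional $\Lambda$ is linear and depends only on $n$ and $q$.

When $L$ is a single product and $E$ is empty, the event is certain. So $\Lambda(F_a-F_{a+1})=1$ for all $a\in[n]$. Since $\sum_a\rho_{x,a}=0$, linearity gives $\Lambda(\phi_x)=-\sum_aa\,\rho_{x,a}$. Summing over $x\in L$ proves the lemma. ∎

## B Proof of Theorem 2.1(c)

We recover the polynomial $Z=Z(P)$ from one accurate value, using the lattice method of [10]. Part (b) then applies.

We need Theorem 6(2) of [17]. For fixed algebraic $\beta\ne0$, it gives a constant $\gamma$ such that

$$|R(e^\beta)|\ge\exp\left(-\gamma D^2(\log H+D)\right)\tag{7}$$

for every nonzero integer polynomial $R$ of degree at most $D$ whose coefficients have absolute sum at most $H$. We take $\beta=-\theta$ and $D=n^2$.

The oracle lets us compute integers $z_0,\dots,z_D,z$ within $1$ of $2^Nq^0,\dots,2^Nq^D,2^NZ(q)$, respectively. Consider the lattice of integer vectors

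$$\Big(c_0,\dots,c_D,\ t,\ \sum_ic_iz_i-tz\Big).$$

Taking the $c_i$ to be the coefficients of $Z$, with $t=1$, gives a vector of length $O(n!)$. The LLL algorithm [14] finds, in polynomial time, a nonzero lattice vector at most $2^{D+1}$ times as long as the shortest one. Its length is thus $2^{\mathrm{poly}(n)}$, with a bound independent of $N$.

For this vector, let $R(X)=\sum_ic_iX^i-tZ(X)$. Its coefficients have absolute sum $2^{\mathrm{poly}(n)}$, and $|R(q)|\le2^{\mathrm{poly}(n)-N}$. For a sufficiently large polynomial $N$, (7) forces $R=0$. The vector is nonzero, so $t\ne0$, and the coefficients of $Z$ are $c_i/t$. ∎
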